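\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theo}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\AVB}{\mathrm{AVB}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{1-bit Matrix Completion:\\ the Logarithm in PAC-Bayesian Rates is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual risk bounds for Bayesian and PAC-Bayesian matrix completion are of order $rm\log(n)/n$, for an $m\times m$ matrix of rank $r$ and $n$ observations. We prove that the logarithm comes from the estimators themselves. On a noiseless problem with uniform sampling, the variational estimator of Cottet and Alquier has misclassification risk at least of order $(rm/n)\log(n/(rm))$, so their bound is sharp. With label noise, the lower bound also holds for the exact pseudo-posterior, under every orthogonally invariant prior that satisfies the usual bound at rank one. When the number of factors is large, we construct a single distribution on which the variational estimator loses the logarithm at all temperatures at once, so tuning the temperature by cross-validation does not help. A prior that is not invariant attains the rate $rm/n$.

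Most of the paper concerns the hinge loss. Under non-uniform sampling, the argument also applies to the ordinary posterior in the logistic and Gaussian models.
\end{abstract}

\section{Introduction}

In 1-bit matrix completion, one observes binary labels at random positions of a large matrix and predicts the label at a new position. Early analyses assumed a generalized linear model~\cite{CZ,DPBW}. Cottet and Alquier~\cite{CA} treated the task as classification. They combined the hinge loss with a hierarchical Gaussian prior and studied a variational approximation $\widetilde\rho_\lambda$ of the pseudo-posterior. Suppose that the labels are the entries of an $m\times m$ sign matrix of rank $r$. Their Corollary~2 then bounds the misclassification risk, with high probability, by
\begin{equation}\label{eq:CA}
\int R\,d\widetilde\rho_\lambda\le C\,\frac{rm\log n}{n},
\end{equation}
whatever the sampling distribution. (Their bound also involves the size of the entries of the two factors, which can be taken to be at most $1$ here.)

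There are only $2^{O(rm)}$ such matrices, so the problem itself does not call for a logarithm. Yet logarithms also appear in the Bayesian bounds for real-valued matrices~\cite{MA,AR,Mai2}, and in the bound for the hinge loss with a nuclear norm penalty~\cite{ACL}. From simulations, Mai~\cite{Mai1} suggested that the logarithm may be an artifact of the PAC-Bayesian proof for point estimators, and conjectured that it is needed for the concentration of the posterior. The sharp rate is listed as open in~\cite{Mai2}. Minimax lower bounds cannot decide such questions, which concern particular estimators.

We show that \eqref{eq:CA} cannot be improved for $\widetilde\rho_\lambda$. The cause is a symmetry shared by many priors: their law is unchanged when the matrix is multiplied on the right by an orthogonal matrix. Our example equals $1$ except on a few columns, which carry a pattern of rank about $r$ and of mass $\eps$. On the other columns, the estimator is forced to fix the entries to precision $\eps$. Learning the pattern requires on the order of $r$ independent directions among the rows, each of root mean square size $\sqrt\eps$. An invariant prior spreads each direction over all the columns, and keeping it away from the fixed ones costs about $m\log(1/\eps)$ in Kullback divergence. At inverse temperature $\lambda$ the gain is only about $\lambda\eps$. The pattern is therefore ignored until $\eps$ reaches the order $rm\log(1/\eps)/\lambda$.

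Deriving posterior lower bounds from a comparison of prior masses is the method of Castillo~\cite{Cas}. That the choice of prior can remove a logarithm from an adaptive rate is known in nonparametric estimation~\cite{GZ}. We count sign patterns as in Srebro, Alon and Jaakkola~\cite{SAJ}, and use the PAC-Bayesian inequalities of~\cite{Cat,ARC}. Overfitting by Bayesian classifiers, which we use for large $\lambda$, was studied in~\cite{GL}. The new ingredients are a small-ball estimate valid for all invariant priors, with no restriction on the rank of their draws, and an example that converts it into classification errors.

Section~\ref{sec:not} defines the estimators. Section~\ref{sec:hinge} states the results for the hinge loss, and Section~\ref{sec:logit} those for the logistic and Gaussian models. A short discussion follows, and Section~\ref{sec:proofs} contains all the proofs.

\section{Notations}\label{sec:not}

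Matrices are $m\times m$ unless stated otherwise. We assume throughout that $m\ge8$ and $n\le m^2$. We write $J$ for the matrix of ones and $\KL$ for the Kullback divergence, and we set $\sign(0)=-1$.

\subsection{The classification problem}

We observe $n$ independent copies $(X_l,Y_l)$ of a pair $(X,Y)\in[m]^2\times\{-1,1\}$. The law of $X$ is $\Pi$, and $\Pi(M>0)$ stands for $\Pi(\{x:M_x>0\})$. The risk and the empirical hinge risk are
\[
R(M)=\mathbf P(Y\ne\sign M_X),\qquad r_n^h(M)=\frac1n\sum_{l=1}^n(1-Y_lM_{X_l})_+ ,
\]
and $\overline R=\inf_MR(M)$. Given a sign matrix $A$, the \emph{flip probability} at $x$ is $p_x=\mathbf P(Y\ne A_x\mid X=x)$. If all the $p_x$ are below $1/2$, then
\begin{equation}\label{eq:excess}
R(M)-\overline R=\sum_x\Pi(x)(1-2p_x)\mathbf 1(\sign M_x\ne A_x).
\end{equation}
Let $\mathcal P_r$ be the set of distributions for which some sign matrix of rank at most $r$ has all its flip probabilities at most $1/4$. These distributions satisfy the margin assumption of~\cite{CA}.

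\subsection{Priors and pseudo-posteriors}

Given a prior $\pi$ and $\lambda>0$, the pseudo-posterior $\widehat\rho_\lambda\propto e^{-\lambda r_n^h}\pi$ is the minimizer of
\[
F_\lambda(\rho)=\int r_n^h\,d\rho+\frac{\KL(\rho,\pi)}{\lambda}.
\]

\begin{definition}
A prior is \emph{invariant} if, for $M\sim\pi$ and every orthogonal matrix $O$, the matrix $MO$ also has law $\pi$.
\end{definition}

The \emph{hierarchical prior} of~\cite{CA} sets $M=LR^\top$ with $L,R\in\mathbb R^{m\times K}$. The variances $\gamma_1,\dots,\gamma_K$ are independent with law $\pi^\gamma$, which is Gamma or inverse-Gamma with fixed parameters $(\alpha,\beta)$. Given $\gamma$, the entries $L_{ik},R_{jk}$ are independent $\mathcal N(0,\gamma_k)$. This prior is invariant, because $O^\top R$ has the same conditional law as $R$. So is every prior whose density depends only on the singular values, such as that of~\cite{Mai2}.

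Whenever we use the hierarchical prior, we assume that
\begin{equation}\label{eq:H}
K\le m/\log m,\qquad\text{and also } K\le m/\sqrt n\text{ in the inverse-Gamma case.}
\end{equation}
A distribution of $(L,R,\gamma)$ induces one of $M$, for which we keep the same symbol. Passing to $M$ can only decrease $\KL$.

\subsection{The variational approximation}

Let $\mathcal F$ be the set of product distributions of $(L,R,\gamma)$ under which $L_{ik}\sim\mathcal N(L^0_{ik},v^L_{ik})$ and $R_{jk}\sim\mathcal N(R^0_{jk},v^R_{jk})$. For $\rho\in\mathcal F$, put $M^0=L^0R^{0\top}$ and
\[
S_{ij}=\sum_{k=1}^K\Big(c_0^2\sqrt{v^L_{ik}v^R_{jk}}+c_0|R^0_{jk}|\sqrt{v^L_{ik}}+c_0|L^0_{ik}|\sqrt{v^R_{jk}}\Big),
\]
where $c_0<1$ is the mean absolute value of a standard Gaussian. The estimator $\widetilde\rho_\lambda$ of~\cite{CA} minimizes over $\mathcal F$ the approximate variational bound
\[
\AVB_\lambda(\rho)=r_n^h(M^0)+\frac1n\sum_{l=1}^nS_{X_l}+\frac{\KL(\rho,\pi)}\lambda .
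\]
The triangle inequality gives $\int|M_x-M^0_x|\,d\rho\le S_x$, so $F_\lambda\le\AVB_\lambda$ on $\mathcal F$. We need the following variant of Lemma~1 of~\cite{CA}.

\begin{lemma}\label{le:cand}
Let $s_0>0$ and $3\le d\le s_0n/m$, and let $A$ be a sign matrix of rank $r\le K$. There is $\rho\in\mathcal F$ with
\[
M^0=A,\qquad \max_xS_x\le 4r/d,\qquad \KL(\rho,\pi)\le a_0rm\log d,
\]
where $a_0$ depends only on $(\alpha,\beta,s_0)$.
\end{lemma}

Taking $d=\lambda/m$, we obtain for $3m\le\lambda\le s_0n$
\begin{equation}\label{eq:upper}
F_\lambda(\widehat\rho_\lambda)\le F_\lambda(\widetilde\rho_\lambda)\le\AVB_\lambda(\widetilde\rho_\lambda)\le r_n^h(A)+(a_0+4)\frac{rm\log(\lambda/m)}\lambda .
\end{equation}
PAC-Bayesian rates are proved through inequalities of this kind. Our general lower bound only assumes the case $A=J$.

\begin{definition}
A data-dependent distribution $\rho$ satisfies condition $\mathbf C(a)$ if, under every distribution of the data,
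\[
\E F_\lambda(\rho)\le\E r_n^h(J)+a\,\frac{m\log(\lambda/m)}\lambda .
\]
\end{definition}

\section{Lower bounds for the hinge loss}\label{sec:hinge}

\subsection{Two benchmarks}

We first record what can be achieved. Both bounds follow from standard arguments; see~\cite{Mai3} for excess risk bounds related to the first.

\begin{proposition}\label{pr:upper}
Let $\mathbf P\in\mathcal P_r$, $n\ge12m$ and $\lambda=n/4$.
\begin{enumerate}
\item[(i)] Under the hierarchical prior with $K\ge r$, both $\rho=\widehat\rho_\lambda$ and $\rho=\widetilde\rho_\lambda$ satisfy $\E\int R\,d\rho-\overline R\le C\,rm\log(n/m)/n$, where $C$ depends only on $(\alpha,\beta)$.
\item[(ii)] There is a prior, depending only on $m$, for which $\E\int R\,d\widehat\rho_\lambda-\overline R\le C\,rm/n$, where $C$ is absolute.
\end{enumerate}
\end{proposition}

\subsection{Inverse temperatures of order at most $n$}

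\begin{theo}\label{th:main}
Fix $p\in(0,1/2)$, $a>0$ and $0<s_0<\frac12\log\frac{1-p}p$. There are $c,C>0$, depending only on these numbers, such that the following holds. Let $\pi$ be any invariant prior, $r\ge C$ and $Crm\le\lambda\le s_0n$. There is a sign matrix of rank at most $r$ such that, under uniform sampling with constant flip probability $p$, every $\rho$ satisfying $\mathbf C(a)$ obeys
\[
\int R\,d\rho-\overline R\ \ge\ c\,\frac{rm}\lambda\log\frac\lambda{rm}
\]
with probability at least $0.9$.
\end{theo}

By \eqref{eq:upper}, the theorem applies to $\widehat\rho_\lambda$ and $\widetilde\rho_\lambda$. Theorem~2 of~\cite{CA} uses $\lambda<(1-2p)n$, and $s_0=1-2p$ is allowed here. Any larger constant $s_0$ is allowed once $p$ is small enough. When $\lambda$ is of order $n$ and $r\le\sqrt{n/m}$, the lower bound has the order of Proposition~\ref{pr:upper}(i).

For the variational estimator, no noise is needed.

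\begin{theo}\label{th:noiseless}
Let $\pi$ be the hierarchical prior and let $s_0>0$. There are $c,C>0$, depending only on $(\alpha,\beta,s_0)$, such that the following holds. If $r\ge C$ and $Crm\le\lambda\le s_0n$, there is a sign matrix $A$ of rank at most $r$ such that, under uniform sampling with $Y=A_X$,
\[
\int R\,d\widetilde\rho_\lambda\ \ge\ c\,\frac{rm}\lambda\log\frac\lambda{rm}
\]
with probability at least $0.9$.
\end{theo}

Corollary~2 of~\cite{CA} takes $\lambda=2n$. Thus \eqref{eq:CA} is sharp up to a constant when $C\le r\le K$ and $rm^{1+\xi}\le n\le m^2$, for any fixed $\xi>0$ and large $m$.

\begin{rmk}\label{rk:plug}
The experiments of~\cite{CA} predict with the sign of the mean $M^0$ of $\widetilde\rho_\lambda$. The lower bounds of Theorems~\ref{th:main} and~\ref{th:noiseless} also hold for $R(M^0)-\overline R$.
\end{rmk}

\subsection{Data-driven temperatures}

These bounds suggest taking $\lambda$ of order $n\log n$, or choosing $\lambda$ by cross-validation as in the experiments of~\cite{CA}. Neither remedy works when $K$ exceeds the rank by a logarithmic factor.

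\begin{theo}\label{th:all}
Let $\pi$ be the hierarchical prior. There are $c,C>0$, depending only on $(\alpha,\beta)$, such that the following holds. If
\[
r\ge C\log n,\qquad n\ge Crm,\qquad r\log n\le K\le m^{3/2}/n,
\]
then there is $\mathbf P\in\mathcal P_r$ under which, with probability at least $0.9$,
\[
\inf_{\lambda>0}\int R\,d\widetilde\rho_\lambda-\overline R\ \ge\ c\,\frac{rm}n\log\frac n{rm}.
\]
\end{theo}

The conditions imply \eqref{eq:H}. They hold for large $m$ with, for example, $n\approx m^{1.3}$, $r\approx m^{0.1}$ and $K\approx m^{0.15}$. The infimum is taken for the realized sample, so the bound covers every rule for selecting $\lambda$.

\section{Logistic and Gaussian Models}\label{sec:logit}

Consider either the logistic model $\mathbf P(Y=y\mid X)=1/(1+e^{-yM_X})$ or the Gaussian model $Y\mid X\sim\mathcal N(M_X,1)$. In the definitions of $F_\lambda$, $\widehat\rho_\lambda$ and $\mathbf C(a)$, replace the hinge loss by $\log(1+e^{-YM_X})$ or $(Y-M_X)^2/2$ respectively. Then $\widehat\rho_n$ is the ordinary posterior.

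Under the hierarchical prior, $\widehat\rho_\lambda$ still satisfies $\mathbf C(a)$ for $3m\le\lambda\le n$, with a constant $a$. Indeed the logistic loss is $1$-Lipschitz, and the distribution built in Lemma~\ref{le:cand} for $A=J$ gives each entry of $M$ a variance at most $4/d$.

\begin{theo}\label{th:smooth}
Fix $a>0$ and $s_0\in(0,1)$. There are $c,C>0$ such that the following holds in both models. Let $\pi$ be invariant, $r\ge C$ and $\lambda\ge Crm$, with $\lambda\le s_0n$ or $\lambda=n$. Put $\omega=c\,\frac{rm}\lambda\log\frac\lambda{rm}$. There are a sampling distribution $\Pi$ and a sign matrix $A$ of rank at most $r$ such that, when $A$ is the true parameter:
\begin{enumerate}
\item[(i)] if $\lambda\le s_0n$ and $\rho$ satisfies $\mathbf C(a)$, then $\int\Pi(\sign M\ne A)\,d\rho\ge\omega$ with probability at least $0.9$;
\item[(ii)] if $\lambda=n$ and $\widehat\rho_n$ satisfies $\mathbf C(a)$, then with probability at least $0.9$,
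\[
\widehat\rho_n\Big(\sum_x\Pi(x)(M_x-A_x)^2\le\omega\Big)\le20e^{-n\omega}.
\]
\end{enumerate}
\end{theo}

Thus the logarithm cannot be removed from a posterior concentration rate that is to hold for every sampling distribution.

\section{Discussion}

An invariant prior that gives enough mass to matrices of rank one charges a logarithm for each further parameter. For the hinge loss, this charge appears in the prediction risk even under uniform sampling. Proposition~\ref{pr:upper}(ii) avoids it by giving up invariance, but we know no efficient algorithm for that prior.

Some cases remain open. Theorem~\ref{th:smooth} uses non-uniform sampling, so it does not settle the question of~\cite{Mai1} under uniform sampling. Theorem~\ref{th:all} covers neither the exact pseudo-posterior nor $K$ close to $r$. All our lower bounds require $r$ to exceed a constant, which we have not tried to optimize.

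\section{Proofs}\label{sec:proofs}

We use two consequences of the Donsker--Varadhan formula, see~\cite{Cat}. First, if a data-dependent function $W$ satisfies $\E e^{W(M)}\le1$ for every $M$, then
\begin{equation}\label{eq:DV}
Z=\sup_\rho\Big[\int W\,d\rho-\KL(\rho,\pi)\Big]\quad\text{satisfies}\quad\E e^Z\le1 .
\end{equation}
In particular $\E Z\le0$ and $\mathbf P(Z>4)\le0.02$. Second, for every $\rho$ and every event $E$,
\begin{equation}\label{eq:event}
\rho(E)\le\frac{\KL(\rho,\pi)+\log2}{\log(1/\pi(E))}.
\end{equation}
For $\nu\in\{1,2\}$, we write $\Psi_\nu(M,M')=\sum_x\Pi(x)\min(|M_x-M'_x|^\nu,1)$.

\subsection{Proof of Lemma~\ref{le:cand} from Section~\ref{sec:not}}

Choose $t_k\in(0,1]$, and let $\gamma_k$ follow $\pi^\gamma$ conditioned on $I_k=[t_k,(1+1/m)t_k]$. For $\gamma\in I_k$ and $v\le t_k$,
\[
\KL\big(\mathcal N(\mu,v),\mathcal N(0,\gamma)\big)\le\frac12\Big(\frac{\mu^2}{t_k}+\log\frac{t_k}v+\frac1m\Big).
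\]
Hence, if all the variances in column $k$ are at most $t_k$,
\begin{equation}\label{eq:KL}
\KL(\rho,\pi)\le\sum_{k=1}^K\Big[1-\log\pi^\gamma(I_k)+\frac12\sum_{(\mu,v)}\Big(\frac{\mu^2}{t_k}+\log\frac{t_k}v\Big)\Big].
\end{equation}
The inner sum runs over the means and variances of the $2m$ entries in column $k$ of $L$ and $R$. Bounding the density from below on $I_k$ shows that $-\log\pi^\gamma(I_k)$ is at most $C+\log m+\alpha\log(1/t_k)$ in the Gamma case, and at most $C+\log m+\beta/t_k$ in the inverse-Gamma case.

Let $A_{I,I'}$ be an $r\times r$ submatrix of largest absolute determinant. Then $A=(A_{\cdot,I'}A_{I,I'}^{-1})A_{I,\cdot}$, and by Cramer's rule both factors have entries in $[-1,1]$. Use them as the means in the columns $k\le r$, with $t_k=1$ and variances $d^{-2}$. For $k>r$, take means $0$ and variances equal to $t_k=1/(Kd)$.

Then $M^0=A$ and $S_x\le r(d^{-2}+2/d)+1/d\le4r/d$. The inner sums in \eqref{eq:KL} contribute at most $rm(1+2\log d)$. The other terms contribute at most $K(C+\log m)$ plus either $\alpha K\log(Kd)$ or $\beta K^2d$. This is $O(m)$, by \eqref{eq:H} and $d\le s_0n/m\le s_0m$. \qed

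\subsection{A small-ball estimate for invariant priors}

Fix a matrix $M'$ and numbers $\tau,\sigma>0$. Call row $i$ of $M$ \emph{pinned} if $|M_{ij}-M'_{ij}|\le\tau$ for at least $m/4$ indices $j$. Let $E_q(M')$ be the set of matrices $M$ that have a sequence of $q$ pinned rows, each at Euclidean distance at least $\sigma\sqrt m$ from the span of the preceding ones.

\begin{lemma}\label{le:ball}
If $\pi$ is invariant and $1\le q\le m/8$, then $\pi(E_q(M'))\le(C_0\tau/\sigma)^{qm/8}$, where $C_0=5\cdot4^8$.
\end{lemma}

\begin{proof}
We may assume $5\tau\le\sigma$. Fix row indices $i_1,\dots,i_q$ and $l\le q$. Condition on the rows $i_1,\dots,i_{l-1}$, and let $V$ be their span. Condition also on the projection of row $i_l$ on $V$, and on the norm of its component $z$ in $V^\perp$. By invariance under the orthogonal maps that fix $V$ pointwise, $z$ is uniform on a sphere of $V^\perp$. Only the case $\|z\|\ge\sigma\sqrt m$ matters.

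Fix a set $I$ of $\lceil m/4\rceil$ columns. The vectors of $V^\perp$ supported on $I$ form a space of dimension at least $m/8+1$. Choose in it a subspace $H$ of dimension $h=\lceil m/8\rceil$. If row $i_l$ is within $\tau$ of $M'$ on every column of $I$, then the projection of $z/\|z\|$ on $H$ lies in a prescribed ball of radius $\tau/\sigma$.

Let $m'=\dim V^\perp$, so that $h+2\le m'\le m$. The projection has a density proportional to $(1-\|y\|^2)^{(m'-h-2)/2}$ on the unit ball of $H$. Multiplying its maximum by the volume of the prescribed ball bounds the probability by
\[
\frac{\Gamma(m'/2)}{\Gamma((m'-h)/2)\,\Gamma(h/2+1)}\Big(\frac\tau\sigma\Big)^h\le\Big(\frac{em}h\Big)^{h/2}\Big(\frac\tau\sigma\Big)^h\le\Big(\frac{5\tau}\sigma\Big)^{m/8}.
\]
There are at most $2^m$ sets $I$. Multiply the conditional bounds over $l$, and sum over the at most $m^q\le2^{qm}$ sequences of indices.
\end{proof}

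\subsection{The example}

\begin{proposition}\label{pr:hard}
For every $B\ge1$ there are $b\in(0,10^{-4})$ and $C_B\ge3$ with the following property. Let $\pi$ be invariant, $\nu\in\{1,2\}$, $r\ge C_B$ and $C_B\le D\le Bm/r$. There are a sign matrix $A$ of rank at most $r$, equal to $1$ on the columns $j>m/2$, and a distribution $\Pi$, uniform if $\nu=1$, such that $\eps=\Pi(A=-1)$ satisfies
\[
b\,\frac{\log D}D\le\eps\le2b\,\frac{\log D}D
\]
and the following statements hold for every distribution $\rho$.
\begin{enumerate}
\item[(i)] We have $\int\Pi(M>0\mid A=-1)\,d\rho\ge0.9$ whenever
\begin{equation}\label{eq:P}
\begin{gathered}
\KL(\rho,\pi)\le BrmD\eps,\qquad\int\Pi(A=1,\,M<\tfrac12)\,d\rho\le B\eps,\\
\iint\Psi_\nu(M,M')\,\rho(dM)\rho(dM')\le B\eps .
\end{gathered}
\end{equation}
\item[(ii)] If $\KL(\rho,\pi)\le brm$, then $\int\Pi(\sign M\ne A)\,d\rho\ge\eps/4$.
\end{enumerate}
\end{proposition}

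\begin{proof}
Put $\delta=1/70$ and $Q=\lceil(1+B)/\delta\rceil$. Choose $\zeta\in(0,1/2)$ with $\zeta\log(8e/\zeta)\le\delta^2/(2Q)$, and set $b=\delta\zeta/(512B)$. The constant $C_B$ is taken large in terms of these numbers. Let $r'=Q\lfloor(r-1)/Q\rfloor$ and $q=\lfloor\zeta r'\rfloor$. Then $r/2\le r'<r\le m/8$ and $q\ge\zeta r/4\ge1$.

\medskip\noindent\emph{Construction.} Let $A'$ be a random $m\times r'$ sign matrix. Each of its rows is cut into blocks of length $Q$. Each block has exactly one entry $-1$, placed uniformly and independently of the other blocks. The matrix $A$ consists of $w$ copies of $A'$ side by side, followed by columns of ones. Its rank is at most $r'+1\le r$.

Let $T$ be the set of entries in the first $r'w$ columns. The law $\Pi$ spreads mass $Q\eps$ uniformly on $T$, and the remaining mass uniformly outside $T$. With $\eps_0=b\log(D)/D$, we choose
\[
w=\Big\lceil\frac{Qm\eps_0}{r'}\Big\rceil,\ \ \eps=\frac{r'w}{Qm}\quad\text{if }\nu=1,\qquad\qquad w=\Big\lfloor\frac m{2r'}\Big\rfloor,\ \ \eps=\eps_0\quad\text{if }\nu=2.
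\]
In the first case $\Pi$ is uniform, and $\eps_0\le\eps\le2\eps_0$ because $Qm\eps_0/r'\ge b\log(D)/B\ge1$. In both cases $r'w\le m/2$ and $Q\eps\le1/2$. Write $U_T$ and $U_-$ for the uniform laws on $T$ and on $\{A=-1\}$.

\medskip\noindent\emph{Choice of $A'$.} We claim that some realization has the two properties
\begin{gather}
U_-(Z<0)\le U_T(Z<0)+\delta\quad\text{for every matrix $Z$ of rank at most }q,\label{eq:d1}\\
\pi(G)\le e^{-\delta^2mr'/Q},\quad\text{where } G=\{M:U_-(M\le0)>U_T(M\le0)+\delta\}.\label{eq:d2}
\end{gather}
For a fixed set of entries, its mass under $U_-$ is an average of $mr'/Q$ independent variables in $[0,1]$, and its expectation is the mass under $U_T$. By Hoeffding's inequality, it exceeds this expectation by more than $\delta$ with probability at most $e^{-2\delta^2mr'/Q}$. By Fubini's theorem and Markov's inequality, \eqref{eq:d2} fails with probability at most $e^{-\delta^2mr'/Q}<1/2$.

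It is enough to prove \eqref{eq:d1} on one copy of $A'$, for all $m\times r'$ matrices of rank at most $q$, and then to average over the copies. Warren's theorem~\cite{War} states that $N$ real polynomials of degree at most $2$ in $v\le N$ variables take at most $(8eN/v)^v$ sign vectors in $\{-1,1\}^N$. Choose one matrix $Z$ for each possible set $\{Z<0\}$. Adding the same small positive constant to all their entries removes the zeros and preserves these sets. Warren's theorem with $N=mr'$ and $v=q(m+r')$ therefore bounds the number of sets by
\[
(8er'/q)^{2qm}\le e^{2\zeta\log(8e/\zeta)mr'}\le e^{\delta^2mr'/Q}.
\]
By Hoeffding's inequality and a union bound, \eqref{eq:d1} also fails with probability less than $1/2$. We fix a realization with both properties.

\medskip\noindent\emph{Proof of (i).} Set
\[
\tau=(4B\eps/\delta)^{1/\nu}\le1,\qquad\sigma^2=\frac{\delta r'w}{16Qm}.
\]
If $\nu=1$ then $\sigma^2=\delta\eps/16$, and if $\nu=2$ then $\sigma^2\ge\delta/(64Q)$. In both cases $\tau/\sigma$ is at most $\sqrt\eps$ times a constant depending on $B$, so $C_0\tau/\sigma\le D^{-1/4}$. Lemma~\ref{le:ball}, \eqref{eq:event} and \eqref{eq:P} give, for every $M'$,
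\begin{equation}\label{eq:small}
\rho(E_q(M'))\le\frac{2Bb\,rm\log D+\log2}{\zeta rm\log(D)/128}\le\delta .
\end{equation}

Let $u=u(M,M')$ be the fraction of rows of $M$ that are not pinned. Such a row differs from $M'$ by more than $\tau$ on at least half of its entries outside $T$. Thus $\Psi_\nu(M,M')\ge u\tau^\nu/4$, and \eqref{eq:P} gives $\iint u\,d\rho\,d\rho\le\delta$.

Suppose that $M\notin E_q(M')$. Selecting pinned rows greedily yields a subspace of dimension at most $q-1$ that is within distance $\sigma\sqrt m$ of every pinned row. Let $M^\flat$ be obtained by projecting each row of $M$ on this subspace. In a pinned row, at most $16\sigma^2m=\delta r'w/Q$ entries satisfy $|M-M^\flat|\ge1/4$. Every row of $A$ has exactly $r'w/Q$ negative entries. Hence the set $\{|M-M^\flat|\ge1/4\}$ has mass at most $u+\delta$ under both $U_-$ and $U_T$. Applying \eqref{eq:d1} to $Z=M^\flat-J/4$, we get
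\begin{align*}
U_-(M\le0)&\le U_-(M^\flat<\tfrac14)+u+\delta\le U_T(M^\flat<\tfrac14)+u+2\delta\\
&\le U_T(M<\tfrac12)+2u+3\delta .
\end{align*}
Moreover \eqref{eq:P} gives $\int U_T(M<\frac12)\,d\rho\le(1+B)/Q\le\delta$. Integrating over $(M,M')$ and using \eqref{eq:small}, we conclude that $\int U_-(M\le0)\,d\rho\le7\delta=0.1$.

\medskip\noindent\emph{Proof of (ii).} By \eqref{eq:event}, \eqref{eq:d2} and the choice of $b$, we have $\rho(G)\le1/2$. Let $M\notin G$. Either $U_-(M>0)\ge1/2$, or $U_T(M\le0)\ge1/2-\delta$. In the second case the misclassified positive entries have mass at least $Q\eps(1/2-\delta-1/Q)$. In both cases $\Pi(\sign M\ne A)\ge\eps/2$.
\end{proof}

We will apply the proposition with $D=\lambda/(rm)$, except in Theorem~\ref{th:all}. Since $n\le m^2$, the condition $D\le Bm/r$ holds if $\lambda\le Bn$. For any fixed $a$, once $r$ is so large that $a(1+\log r)\le br$, we also have
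\begin{equation}\label{eq:decoy}
a\,\frac{m\log(\lambda/m)}\lambda=\frac{a\log(rD)}{rD}\le\eps .
\end{equation}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:smooth} and of Proposition~\ref{pr:upper}}

In this subsection, $r_n$ is the empirical risk for the loss under study. Let $\Delta$ be the loss of $M$ minus the loss of $A$ on one observation. We claim that there are $s_1>s_0$ and $\kappa>0$, depending only on $s_0$ and on $p$ or the model, such that
\begin{equation}\label{eq:mom}
\E[e^{-s\Delta}\mid X]\le1-\kappa s\min(|M_X-A_X|^\nu,1)\qquad(0<s\le s_1).
\end{equation}
Here $\nu=1$ in Theorem~\ref{th:main} and $\nu=2$ in Theorem~\ref{th:smooth}. By convexity in $s$, it suffices to treat $s=s_1$.

For the hinge loss, take $s_0<s_1<\frac12\log\frac{1-p}p$ and put $y=1-A_XM_X$. The left side of \eqref{eq:mom} equals
\[
g(y)=(1-p)e^{-s_1y_+}+pe^{s_1\min(y,2)}.
\]
This function is convex on $[0,2]$, with $g(0)=1$ and $g(2)<1$. It decreases on $[2,\infty)$, and equals $1-p(1-e^{-s_1|y|})$ for $y<0$. This proves \eqref{eq:mom}.

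For the two likelihoods, take $s_0<s_1<1$. The left side is convex in $s$, equals $1$ at $s=0$ and $s=1$, and equals $1-\mathcal H^2/2$ at $s=1/2$. Here $\mathcal H$ is the Hellinger distance between the laws of $Y$ with parameters $A_X$ and $M_X$. The left side is therefore at most $1-\min(s_1,1-s_1)\mathcal H^2$ at $s_1$. In both models $\mathcal H^2\ge c\min((M_X-A_X)^2,1)$, since $|A_X|=1$. This proves \eqref{eq:mom} again.

\begin{proof}[Proof of Theorem~\ref{th:main} and Theorem~\ref{th:smooth}(i)]
Put $\theta=s_1/s_0>1$. By \eqref{eq:mom} with $s=\theta\lambda/n$, inequality \eqref{eq:DV} applies to $W(M)=\theta\lambda[\kappa\Psi_\nu(M,A)-r_n(M)+r_n(A)]$. It gives
\begin{equation}\label{eq:key}
\kappa\,\E\int\Psi_\nu(M,A)\,d\rho+\Big(1-\frac1\theta\Big)\frac{\E\KL(\rho,\pi)}\lambda\le\E[F_\lambda(\rho)-r_n(A)].
\end{equation}
Set $B_0=30/\min(\kappa,1-1/\theta)$ and $B=\max(4B_0,s_0)$, and take $(A,\Pi)$ from Proposition~\ref{pr:hard}. For all three losses, $\E[r_n(J)-r_n(A)]\le2\eps$. By $\mathbf C(a)$ and \eqref{eq:decoy}, the right side of \eqref{eq:key} is at most $3\eps$. By Markov's inequality, with probability at least $0.9$,
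\[
\int\Psi_\nu(M,A)\,d\rho+\frac{\KL(\rho,\pi)}\lambda\le B_0\eps .
\]
Now $\Pi(A=1,M<\frac12)\le4\Psi_\nu(M,A)$ and $\Psi_\nu(M,M')\le2\Psi_\nu(M,A)+2\Psi_\nu(M',A)$. So \eqref{eq:P} holds, and $\int\Pi(\sign M\ne A)\,d\rho\ge0.9\eps$. For Theorem~\ref{th:main}, conclude with \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}(ii)]
Take $(A,\Pi)$ from Proposition~\ref{pr:hard} with $B=100$ and $\nu=2$. Let $\mathcal B=\{M:\Psi_2(M,A)\le\eps/2\}$. If $\pi(\mathcal B)>0$, the distribution $\pi(\cdot\mid\mathcal B)$ satisfies the last two conditions in \eqref{eq:P} and violates the conclusion of (i). It must therefore violate the first condition, which means $\pi(\mathcal B)\le e^{-100n\eps}$.

Let $\Lambda(M)=e^{-n[r_n(M)-r_n(A)]}$ be the likelihood ratio, and let $Z=-\log\int\Lambda\,d\pi=n[F_n(\widehat\rho_n)-r_n(A)]$. As above, $\E Z\le3n\eps$. Also $\E Z_-\le\E e^{-Z}=1\le n\eps$. By Markov's inequality, each of the events
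\[
Z\le80n\eps,\qquad\int_{\mathcal B}\Lambda\,d\pi\le20\pi(\mathcal B)
\]
has probability at least $0.95$. On their intersection, $\widehat\rho_n(\mathcal B)\le20e^{-20n\eps}$. Take $c\le b/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:upper}]
For $y\ge0$ the value $g(y)$ increases with $p$, and for $y<0$ it is at most $1$. Taking $s_1=1/4$, we get $\E[e^{-\Delta/4}\mid X]\le1-\frac\kappa4\mathbf 1(A_XM_X\le0)$ on $\mathcal P_r$, with $\kappa$ absolute. Then \eqref{eq:DV} and \eqref{eq:excess} give
\[
\kappa\Big(\E\int R\,d\rho-\overline R\Big)\le\E[F_\lambda(\rho)-r_n^h(A)].
\]
Part (i) follows from \eqref{eq:upper}.

For (ii), let $A$ be a sign matrix of rank at most $r$. The $0/1$ matrix $(A+J)/2$ has rank at most $r+1$ over $\mathbb Q$, hence over $\mathbb F_2$. So there are at most $2^{2m(r+1)}$ such matrices. Let $\pi$ be the mixture of the uniform laws on these sets, with weights $2^{-r}$ for $r\ge1$. Comparing with the point mass at $A$ gives $F_\lambda(\widehat\rho_\lambda)-r_n^h(A)\le5rm/\lambda$.
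\end{proof}

\subsection{Proofs of Theorems~\ref{th:noiseless} and~\ref{th:all}}

Without noise, the loss no longer fixes the entries of $M$. The terms $S_{X_l}$ do so instead.

\begin{lemma}\label{le:transfer}
Let $s_0>0$. With probability at least $0.96$, for all $\rho\in\mathcal F$ and all $\lambda\le s_0n$, both $\int\mathbf P(Y=1,M_X<\frac12)\,d\rho$ and $\iint\Psi_1\,d\rho\,d\rho$ are at most $4(1+s_0)\AVB_\lambda(\rho)+8/n$.
\end{lemma}

\begin{proof}
If $f$ takes values in $[0,1]$, then $\E e^{-f}\le e^{-\E f/2}$. So \eqref{eq:DV} applies to $W=\frac n2\E f-\sum_lf(X_l,Y_l)$. Use it first with $f=\mathbf 1(Y=1,M_X<\frac12)$, which is at most $2(1-YM_X)_+$. Use it next with $f=\min(|M_X-M'_X|,1)$, the prior $\pi\otimes\pi$ and the distribution $\rho\otimes\rho$; the integral of this $f$ is at most $2S_X$. In both cases the integrated empirical mean of $f$ is at most $2\AVB_\lambda(\rho)$, and the divergence is at most $2s_0n\AVB_\lambda(\rho)$. The claim holds when both suprema in \eqref{eq:DV} are at most $4$.
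\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:noiseless} and Remark~\ref{rk:plug}]
Take $A$ from Proposition~\ref{pr:hard} with $\nu=1$ and $B=200(1+s_0)$. Since $\E r_n^h(J)=2\eps$, we have $r_n^h(J)\le40\eps$ with probability at least $0.95$. Then \eqref{eq:upper} applied to $J$, together with \eqref{eq:decoy}, gives $\AVB_\lambda(\widetilde\rho_\lambda)\le41\eps$. For large $r$ we also have $n\eps\ge1$. By Lemma~\ref{le:transfer}, \eqref{eq:P} holds with probability at least $0.9$, and then $\int R\,d\widetilde\rho_\lambda\ge0.9\eps$.

For the remark, let $\rho\in\mathcal F$. By Gaussian symmetry, $\langle L^0_i,R_j\rangle\le M^0_{ij}$ with probability at least $1/2$. Given $R$, we have $M_{ij}\le\langle L^0_i,R_j\rangle$ with probability at least $1/2$. So $M^0_{ij}\le0$ implies $\rho(M_{ij}\le0)\ge1/4$. The conclusion of Proposition~\ref{pr:hard}(i) then gives $\Pi(M^0\le0\mid A=-1)\le0.4$.
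\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Put $d=n/m$ and $D=n/(rm)$. Let $\rho_J$ be the distribution built in Lemma~\ref{le:cand} for $J$ and this $d$, and let $a_0$ be the constant for $s_0=1$. Take $A$ and $\eps$ from Proposition~\ref{pr:hard}, with $\nu=1$ and $B=20000(5000+a_0)$. Since $r\ge C\log n$, we may assume that $n\eps\ge(1+a_0)m\log n$.

\medskip\noindent\emph{The distribution.} Let $K'=\lceil1000n\eps/m\rceil$, let $T'$ be the set of entries in the last $K'$ columns, and put $N=mK'$. Then
\[
1000n\eps\le N\le1001n\eps\le n/2,\qquad K'\le2002\,br\log D<K\le\sqrt m .
\]
In particular $A=1$ on $T'$. Give each entry of $T'$ mass $1/n$ and flip probability $1/4$. Spread the remaining mass uniformly outside $T'$, with no flips. This distribution belongs to $\mathcal P_r$. Every entry has mass at least $1/(2m^2)$, and those outside $T'$ have mass at most $2/m^2$. By \eqref{eq:excess}, the excess risk of $M$ is at least a quarter of the fraction of entries where $\sign M\ne A$.

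Let $N_1$ count the entries of $T'$ that are observed exactly once, with label $-1$. Then $\E N_1\ge N/(4e)$. Two of the corresponding indicators have covariance
\[
\tfrac1{16}\big[(1-1/n)(1-2/n)^{n-2}-(1-1/n)^{2n-2}\big]\le1/n,
\]
so the variance of $N_1$ is at most $2N$. By Chebyshev's inequality, for large $C$ the following hold together with probability at least $0.9$:
\begin{itemize}
\item $N_1\ge N/12$;
\item at most $2N$ observations fall in $T'$, and at most $4n\eps$ fall in $\{A=-1\}$;
\item the conclusion of Lemma~\ref{le:transfer} holds with $s_0=1000$.
\end{itemize}
We work on this event, which does not depend on $\lambda$. Comparing with $\rho_J$ gives, for every $\lambda>0$,
\begin{equation}\label{eq:allJ}
\AVB_\lambda(\widetilde\rho_\lambda)\le\frac{4N+8n\eps}n+\frac4d+\frac{a_0m\log n}\lambda\le5000\eps+\frac{a_0m\log n}\lambda .
\end{equation}

\medskip\noindent\emph{Small $\lambda$.} If $\lambda\eps\le m\log n$, then \eqref{eq:allJ} gives $\KL(\widetilde\rho_\lambda,\pi)\le(5000+a_0)m\log n\le brm$. By Proposition~\ref{pr:hard}(ii), the excess risk is at least $\eps/16$.

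\medskip\noindent\emph{Intermediate $\lambda$.} If $\lambda\eps>m\log n$ and $\lambda\le1000n$, then $\AVB_\lambda(\widetilde\rho_\lambda)\le(5000+a_0)\eps$. Passing from the two quantities in Lemma~\ref{le:transfer} to those in \eqref{eq:P}, taken under the uniform law, costs a factor at most $8/3$. So \eqref{eq:P} holds, and the excess risk is at least $0.9\eps/4$.

\medskip\noindent\emph{Large $\lambda$.} Let $\lambda>1000n$. For $x\in T'$, let $A^*_x\in\{-1,1\}$ be a majority label at $x$, with ties broken arbitrarily. The matrix equal to $A^*$ on $T'$ and to $A$ elsewhere minimizes $r_n^h$ over all matrices. Call the minimum $r_*$.

We modify $\rho_J$ so that it fits $A^*$ on $T'$. Recall that its factor columns $k\ge2$ have means $0$ and variances $t=1/(Kd)$, and note that $t^{-2}\le m$. Assign to each column $j$ of $T'$ its own index $k(j)\ge2$. For every such $j$ and every $i$, set
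\[
R^0_{j1}=0,\qquad R^0_{j,k(j)}=t^{-1/2},\qquad L^0_{i,k(j)}=t^{1/2}A^*_{ij},\qquad v^L_{i,k(j)}=10^{-4}t .
\]
The resulting $\rho^*\in\mathcal F$ has $M^0=A^*$ on $T'$ and $M^0=1$ elsewhere. It satisfies $S_x\le5/d+0.01\cdot\mathbf 1(x\in T')$. By \eqref{eq:KL},
\[
\KL(\rho^*,\pi)\le a_0m\log n+\frac N2(1+\log10^4)+\frac{K'}{2t^2}\le7N .
\]
Consequently
\[
n\Big(\int r_n^h\,d\widetilde\rho_\lambda-r_*\Big)\le n\big(\AVB_\lambda(\rho^*)-r_*\big)\le8n\eps+5m+0.02N+0.007N\le0.04N .
\]
The quantity $n(r_n^h(M)-r_*)$ is a sum of nonnegative contributions, one for each entry. Each entry counted by $N_1$ contributes at least $1$ if $M_x>0$. So, on average under $\widetilde\rho_\lambda$, at least $N/12-0.04N\ge0.04N$ entries of $T'$ have $M_x\le0$. Each of them adds $1/(2n)$ to the excess risk, which is therefore at least $0.02N/n\ge20\eps$.

In all three cases the excess risk is at least $\eps/16\ge b\log(D)/(16D)$.
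\end{proof}

\begin{thebibliography}{99}

\bibitem{ACL} P.~Alquier, V.~Cottet and G.~Lecu\'e. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.}, 47, 2019.

\bibitem{AR} P.~Alquier and J.~Ridgway. Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.}, 48, 2020.

\bibitem{ARC} P.~Alquier, J.~Ridgway and N.~Chopin. On the properties of variational approximations of Gibbs posteriors. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem{CZ} T.~Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. \emph{J. Mach. Learn. Res.}, 14, 2013.

\bibitem{Cas} I.~Castillo. Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Statist.}, 2, 2008.

\bibitem{Cat} O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes 56, 2007.

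\bibitem{CA} V.~Cottet and P.~Alquier. 1-bit matrix completion: PAC-Bayesian analysis of a variational approximation. arXiv:1604.04191, 2016.

\bibitem{DPBW} M.~Davenport, Y.~Plan, E.~van den Berg and M.~Wootters. 1-bit matrix completion. \emph{Information and Inference}, 3, 2014.

\bibitem{GZ} C.~Gao and H.~H. Zhou. Rate exact Bayesian adaptation with modified block priors. \emph{Ann. Statist.}, 44, 2016.

\bibitem{GL} P.~Gr\"unwald and J.~Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Machine Learning}, 66, 2007.

\bibitem{Mai1} T.~T. Mai. Simulation comparisons between Bayesian and de-biased estimators in low-rank matrix completion. arXiv:2103.11749, 2021.

\bibitem{Mai2} T.~T. Mai. PAC-Bayesian matrix completion with a spectral scaled Student prior. arXiv:2104.08191, 2021.

\bibitem{Mai3} T.~T. Mai. Misclassification excess risk bounds for PAC-Bayesian classification via convexified loss. Preprint, 2024.

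\bibitem{MA} T.~T. Mai and P.~Alquier. A Bayesian approach for noisy matrix completion: optimal rate under general sampling distribution. \emph{Electron. J. Statist.}, 9, 2015.

\bibitem{SAJ} N.~Srebro, N.~Alon and T.~Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In \emph{Advances in Neural Information Processing Systems 17}, 2004.

\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\end{thebibliography}

\end{document}
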